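\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[2]{\vspace*{.5em}\noindent\textbf{Step #1.} \underline{\textit{#2}:}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}
\title{\bf Global Practical Prescribed-Time Source Seeking with a Fixed Tuning\\ under a Sharp Hessian Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prescribed-time (PT) Seeker of Todorovski and Krstic brings a unicycle near a possibly repulsive source by a deadline, but its frequency and filter constant are chosen after the set of initial conditions. We ask whether one tuning meets the deadline from every initial condition. We consider fields whose value and gradient are comparable to those of an even power of the distance, and drifts of at most linear growth. The answer depends on the ratio of the Hessian to the gradient at infinity. If this ratio is bounded, any given accuracy is attained globally with one frequency and one filter constant, whatever the gain. If it tends to zero, every tuning brings all solutions into a fixed ball before the deadline. Neither growth condition can be weakened: we construct fields on which the vehicle is trapped on closed paths arbitrarily far from the source. When the ratio tends to zero, the drift is Lipschitz up to a bounded term, and the filter starts at the measured value, we also find the arrival time from distant points to leading order. A larger gain makes the arrival later. The proofs replace averaging by the analysis of a damped pendulum.
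\end{abstract}
\end{frontmatter}

\section{Introduction}

A source seeking vehicle has to find the maximizer of a signal field from the values that it measures along its own path, with no knowledge of its position. Todorovski and Krstic \cite{TK} added a deadline $T$ and an unknown drift to this problem. Their PT Seeker turns a unicycle at a rate $\omega$, minus a gain $k$ times the output of a washout filter with time constant $\mu$, and accelerates the whole loop by a factor that blows up at $T$. This paper studies that closed loop, unmodified, with $(\omega,k,\mu)$ held fixed and the initial condition left free.

\textit{1.1. Motivation:} What distinguishes PT control \cite{Song} is that one controller meets the deadline from all initial states. The theorem of \cite{TK} is semiglobal. Given a bounded set of initial conditions, it takes $\omega$ large enough and then $\mu$ small enough. A user without position information may not know such a set. Moreover, the averaged model on which the theorem rests is a gradient flow, whose speed is unbounded far from the source, while the speed of the unicycle does not depend on its position. The averaged model therefore cannot tell whether a given tuning works from everywhere, or when the vehicle actually arrives.

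\textit{1.2. Literature review:} The PT Seeker is a time-rescaled form of the seeker of D\"urr et al.\ \cite{DKSE}, which adds a filter to the scheme of Scheinker and Krsti\'c \cite{SK}. The guarantees in these works are semiglobal. So are those of the later unicycle designs in \cite{TKN} and, in their nonlocal versions, \cite{Wang,YDZ}. Yilmaz et al.\ \cite{YDK} obtain exact PT convergence for a different extremum seeking loop, with a local theorem, and treat unbiased seeking by a unicycle in a quadratic field in \cite{YDK2}.

The closest global result that we know is due to Abdelgalil and Poveda \cite{AP}. They prove uniform global practical stability of filterless Lie bracket schemes, at sufficiently high frequency, for costs with a bounded Hessian. Their averaging theorem requires globally Lipschitz vector fields. The fields of \cite{TK} have unbounded gradients, so the PT Seeker violates this requirement even when its filter is removed.

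Several ideas below have precedents. Sliding mode controllers force the measured value to follow a ramp, by a periodic switching function in \cite{DO} and by bang-bang steering of a unicycle in \cite{MTS}. We show that the smooth PT Seeker does the same far from the source. Capture of a damped pendulum under constant torque is classical \cite{LHM}; here it has to be proved uniformly in the damping, with a moving equilibrium and a disturbance. Our counterexample balances damping against forcing along a separatrix, in the spirit of Melnikov \cite{Mel}. Bounding the Hessian by an affine function of the gradient norm is known in optimization as $(L_0,L_1)$-smoothness \cite{ZHSJ}.

\textit{1.3. Contribution:} We work with the fields of \cite{TK}, which need not be concave, and with drifts of at most linear growth. The relevant quantities are
\begin{equation}
\ell=\frac{1}{\sqrt\omega}+\mu\sqrt\omega,\qquad
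\chi(F)=\limsup_{\norm{x}\to\infty}\frac{\norm{\nabla^2F(x)}}{\norm{\nabla F(x)}}. \label{eq:ellchi}
\end{equation}
The length $\ell$ is the nominal turning radius plus the distance covered during one filter time constant.

Theorem~\ref{thm:global} and its corollary give global practical PT convergence when $\chi(F)<\infty$ and $\ell$ is small, and a global terminal bound for every tuning when $\chi(F)=0$. The terminal radius is independent of the gain, the deadline and the strength of the drift. These results include bounded nonvanishing drifts, which \cite{TK} treats for the averaged model only. Theorem~\ref{thm:trap} shows that neither growth condition can be weakened. In particular, the theorem of \cite{TK} cannot be made global under its own assumptions. Theorem~\ref{thm:arrival} gives the arrival time from distant points when $\chi(F)=0$, under a Lipschitz-type condition on the drift and a polynomial bound on the initial filter state. As in \cite{TK}, convergence is always to a neighborhood of the source.

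\textit{1.4. Organization and notation:} Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:problem} poses the problem. Section~\ref{sec:pendulum} derives the pendulum form. The results are stated and proved in Section~\ref{sec:analysis} and discussed in Section~\ref{sec:discussion}. We write $\norm{\cdot}$ for the Euclidean and the operator norm, $\ve(\theta)=[\cos\theta,\sin\theta]^\top$ and $\vn(\theta)=[-\sin\theta,\cos\theta]^\top$. The argument is omitted when it is the heading. The initial time is $0$.

\section{Preliminaries}\label{sec:prelim}

\textit{2.1. Time dilation:} Let $K(t)=(1-t/T)^{-2}$. We use the dilation of \cite{TK}, multiplied by $\omega$:
\begin{equation}
s=\frac{\omega t}{1-t/T},\qquad \frac{\mathrm ds}{\mathrm dt}=\omega K,\qquad
K=\Big(1+\frac{s}{\omega T}\Big)^2,\qquad T-t=\frac{\omega T^2}{s+\omega T}. \label{eq:dilation}
\end{equation}
It maps $[0,T)$ onto $[0,\infty)$. A prime denotes $\mathrm d/\mathrm ds$.

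\textit{2.2. The elastica loop:} Identify $\R^2$ with $\mathbb C$. Euler's elastica with a single loop is
\begin{equation}
Y(u)=u-2\tanh u+2i\sech u,\qquad u\in\R. \label{eq:elastica}
\end{equation}
Differentiation gives $Y_u=\exp(i\vartheta)$ with $\vartheta(u)=4\arctan(\exp u)$. Thus $Y$ has unit speed, its heading increases from $0$ to $2\pi$, and its curvature is $\vartheta_u=\im Y$. Since $\im Y$ is even and strictly decreasing in $\abs u$, the only double point is $Y(u_0)=Y(-u_0)$, where $u_0\in(1,2)$ solves $u_0=2\tanh u_0$. The two tangents there are complex conjugates with nonzero real and imaginary parts, so the crossing is transversal.

\textit{2.3. The Poincar\'e--Miranda theorem} \cite{Kulpa}\textit{:} Consider two continuous real functions on a rectangle. Suppose that the first is negative on one vertical side and positive on the other, and that the second is negative on one horizontal side and positive on the other. Then they have a common zero.

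\section{Problem Statement}\label{sec:problem}

With the measurement $y=F(x)$, the PT Seeker of \cite{TK} is
\begin{equation}
\dot x=f(t,x)+K(t)\sqrt\omega\,\ve(\theta),\qquad
\dot\theta=K(t)\Big(\omega-\frac k\mu(y-z)\Big),\qquad
\dot z=\frac{K(t)}{\mu}(y-z). \label{eq:seeker}
\end{equation}
We call $(\omega,k,\mu)\in(0,\infty)^3$ a \emph{tuning}. The class of fields is that of \cite{TK}.

\begin{assumption}\label{ass:field}
The field $F:\R^2\to\R$ is of class $\mathcal C^2$. There are $x^*\in\R^2$, an integer $\kappa\ge1$ and $a_1,a_2,b_1,b_2>0$ such that, with $r=\norm{x-x^*}$,
\[
a_2r^{2\kappa}\le F(x^*)-F(x)\le a_1r^{2\kappa},\qquad b_1r^{2\kappa-1}\le\norm{\nabla F(x)}\le b_2r^{2\kappa-1}\qquad\text{for all }x.
\]
\end{assumption}

\begin{assumption}\label{ass:drift}
The drift $f:[0,T)\times\R^2\to\R^2$ is continuous, and $\norm{f(t,x)}\le L(1+\norm{x-x^*})$ for some $L$.
\end{assumption}

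Assumption~\ref{ass:drift} covers both drifts for which \cite{TK} has a convergence result: the repulsive drift $E\nabla F$, with $\kappa=1$ and any matrix $E$, and bounded drifts, with any $\kappa$. Uniqueness of solutions is not needed, and our statements concern all maximal solutions.

The problem is to decide whether, for a fixed tuning, there is one ball around $x^*$ that every solution enters before $T$ and does not leave again. If so, we want its radius and the time of entry.

A \emph{shape constant} is a positive number that depends only on $\kappa$, $a_1/b_1$, $a_2/b_1$ and $b_2/b_1$. Unless stated otherwise, $c$ and $C$ are shape constants that may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

\section{The PT Seeker as a Pendulum}\label{sec:pendulum}

Introduce
\[
\xi=\sqrt\omega(x-x^*),\quad \Phi(\xi)=k\big(F(x)-F(x^*)\big),\quad m=\mu\omega,\quad M=1+m=\sqrt\omega\,\ell,\quad w=\frac km(y-z),\quad p=1-w.
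\]
In the time $s$, system \eqref{eq:seeker} is equivalent to
\begin{equation}
\xi'=\ve+d,\qquad \theta'=p,\qquad mw'+w=\Phi'=\nabla\Phi^\top\ve+h, \label{eq:normal}
\end{equation}
where $d=f/(K\sqrt\omega)$ and $h=\nabla\Phi^\top d$. While $\xi\neq0$, write $\nabla\Phi=G\,\ve(\psi)$ with $G=\norm{\nabla\Phi}$ and $\psi$ continuous in $s$, and set $\phi=\theta-\psi+\pi/2$. Then $\nabla\Phi^\top\ve=G\sin\phi$ and
\begin{equation}
\phi'=p-\psi',\qquad mp'+p+G\sin\phi=1-h. \label{eq:pendulum}
\end{equation}
This is a pendulum with inertia $m$, unit damping, unit torque and gravity $G$. Under weak gravity it rotates, so the vehicle makes the small circles seen by averaging. Under strong gravity it is captured, so the heading locks near the tangent of the level curve and $\Phi$ grows at a mean rate close to one.

To quantify this, put $U=-\Phi$ and $g(r)=kb_1\omega^{-\kappa}r^{2\kappa-1}$. Assumption~\ref{ass:field} gives $G\asymp g(\norm\xi)$ and $U\asymp\norm\xi g(\norm\xi)$. For $\delta\in(0,1]$, call a radius $\rho$ \emph{$\delta$-admissible} if
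\begin{equation}
M\le\delta\rho\qquad\text{and}\qquad M\norm{\nabla^2\Phi(\xi)}\le\delta\,g\big(\max\{\rho,\norm\xi\}\big)\quad\text{for all }\xi. \label{eq:admissible}
\end{equation}
Every larger radius is then $\delta$-admissible too. For such a $\rho$, write $\bar g=g(\rho)$ and define the shell
\[
\mathcal S_\rho=\{\xi:\ \rho\bar g/2\le U(\xi)\le2\rho\bar g\}.
\]
On the shell, $\norm\xi\asymp\rho$ and $G\asymp\bar g$. Since $\rho\ge1$, we have $\norm{\nabla\Phi}\le C\bar g$ and $\norm{\nabla^2\Phi}\le C\delta\bar g/M$ within distance one of it. Hence, whenever $\xi\in\mathcal S_\rho$ and $\norm d\le1$,
\begin{equation}
\abs{\psi'}\le\varepsilon,\qquad \abs{G'}/G\le\varepsilon,\qquad \varepsilon:=C\delta/M. \label{eq:slow}
\end{equation}

\section{Global PT Convergence Analysis}\label{sec:analysis}

\begin{theorem}[Global PT seeking]\label{thm:global}
There are shape constants $c_0,C_0$ with the following property. Let Assumptions~\ref{ass:field} and~\ref{ass:drift} hold, and let a tuning and a number $R>0$ satisfy
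\begin{equation}
\ell\le c_0R,\qquad \ell\norm{\nabla^2F(x)}\le c_0b_1\max\{R,\norm{x-x^*}\}^{2\kappa-1}\quad\text{for all }x. \label{eq:H}
\end{equation}
Then every solution of \eqref{eq:seeker} exists on $[0,T)$, and there is $t_1<T$ such that
\[
\norm{x(t)-x^*}\le C_0R\qquad\text{for all }t\in[t_1,T).
\]
The time $t_1$ can be chosen uniformly for $(x(0),z(0))$ in a bounded set.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions~\ref{ass:field} and~\ref{ass:drift}, the conclusion of Theorem~\ref{thm:global} holds in each of the following cases.
\begin{enumerate}[label=\roman*.]
\item $\chi(F)<\infty$, $R>0$ is arbitrary, and $\ell\le\ell_0$, where $\ell_0>0$ depends only on $F$ and $R$.
\item $\ell\chi(F)<c_0b_1/b_2$, and $R$ is large enough, depending only on $F$ and $\ell$. If $\chi(F)=0$, this covers every tuning.
\item $\norm{\nabla^2F(x)}\le b_3\norm{x-x^*}^{2\kappa-2}$ for all $x$, the tuning is arbitrary, and $R=\ell\max\{1,b_3/b_1\}/c_0$.
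\end{enumerate}
\end{corollary}

Say that a field has \emph{remote traps} for a tuning if, with $f\equiv0$, for every $R$ there is a solution of \eqref{eq:seeker} whose position is periodic in $s$ and satisfies $\norm{x(t)-x^*}\ge R$ on all of $[0,T)$.

\begin{theorem}[Sharpness of the growth conditions]\label{thm:trap}
There is an absolute constant $C_*$ such that the following holds for every integer $\kappa\ge1$. In both statements $F$ is $\mathcal C^\infty$ and satisfies Assumption~\ref{ass:field} with $x^*=0$ and $(a_1,a_2,b_1,b_2)=(2,1/2,\kappa,4\kappa)$.
\begin{enumerate}[label=\roman*.]
\item For every tuning, some $F$ with $\chi(F)\le C_*/(\mu\sqrt\omega)$ has remote traps.
\item Let $\Lambda(r)\to\infty$ as $r\to\infty$, and let a countable set of tunings be given. There is one $F$, with $\norm{\nabla^2F(x)}\le\Lambda(\norm x)\norm{\nabla F(x)}$ for large $\norm x$, that has remote traps for all of them.
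\end{enumerate}
\end{theorem}

\begin{theorem}[Time of arrival]\label{thm:arrival}
Fix $F$, $f$, $T$, a tuning and $R$ as in Theorem~\ref{thm:global}. Suppose also that $\chi(F)=0$, that $\norm{f(t,x)-f(t,\tilde x)}\le L(1+\norm{x-\tilde x})$ for all $t,x,\tilde x$, and that $\abs{z(0)}$ is bounded by a fixed polynomial in $\norm{x_0}$, where $x_0=x(0)$. Let $\hat x$ solve the uncontrolled equation $\dot{\hat x}=f(t,\hat x)$, $\hat x(0)=x_0$, and put
\[
\Delta=F(x^*)-\lim_{t\to T}F(\hat x(t)).
\]
Let $t_a$ be either the first time at which $\norm{x-x^*}\le C_0R$, or the first time from which this holds permanently. Then, uniformly as $\norm{x_0}\to\infty$,
\begin{equation}
T-t_a=(1+o(1))\frac{\omega T^2}{k\Delta},\qquad K(t_a)=(1+o(1))\Big(\frac{k\Delta}{\omega T}\Big)^2. \label{eq:arrival}
\end{equation}
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm:global}.}
We estimate the progress of the vehicle inside one shell, separately for $\bar g\ge AM$ and for $\bar g\le AM$, and then pass from shell to shell. The shape constant $A\ge1$ is fixed in Step~4, and the constants introduced before that point do not depend on it. All smallness requirements on $\delta$ involve only shape constants.

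\step{1}{Decay of the drift}
By Assumption~\ref{ass:drift} and \eqref{eq:dilation}, there is $L_1=L_1(L,\omega,T)$ such that
\begin{equation}
\norm d\le\frac{L_1(1+\norm\xi)}{(1+s)^2},\qquad\text{and hence}\qquad 1+\norm{\xi(s)}\le\exp(L_1)\,(1+\norm{\xi(0)}+s) \label{eq:drift}
\end{equation}
by Gronwall's inequality. The equation for $w$ is linear with locally bounded forcing. So the solution exists for all $s\ge0$, and $d\to0$. Choose $s_*$ and then $s_0>s_*$ such that
\begin{equation}
\norm{d}\le\bar d:=\frac1{4AM}\ \text{ on }[s_*,\infty),\qquad
\exp\Big(-\frac{s_0-s_*}{m}\Big)\big(\abs w+mw^2+G\big)(s_*)\le g(1). \label{eq:s0}
\end{equation}
This can be done uniformly for bounded initial data. In Steps~2--5, $\rho$ is $\delta$-admissible, $[s_1,s_2]\subset[s_0,\infty)$ is an interval on which $\xi\in\mathcal S_\rho$, and
\[
\mathcal R=\bar g\Big(M+\int_{s_1}^{s_2}\norm d\dd s\Big).
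\]

\step{2}{Bounds on the filter}
We claim that on $[s_1,s_2]$
\begin{equation}
\abs w\le C\bar g,\qquad mw^2\le CM\bar g\,(1+\bar g\bar d^2). \label{eq:filter}
\end{equation}
Let $s\in[s_1,s_2]$ and $0\le v\le s-s_*$. Then $\norm{\xi(s-v)}\le C\rho+2v$. Since $m\le\rho$, Assumption~\ref{ass:field} and \eqref{eq:admissible} give
\begin{equation}
\big(G+M\norm{\nabla^2\Phi}\big)(s-v)\le C\bar g\,(1+v/m)^{2\kappa-1}. \label{eq:past}
\end{equation}
Any fixed power of $1+v/m$ has a finite integral, independent of $m$, against $m^{-1}\exp(-v/m)$. Variation of constants in \eqref{eq:normal}, together with \eqref{eq:s0} and $g(1)\le\bar g$, proves the first bound.

For the second, let $H=mw^2/2-\nabla\Phi^\top\vn$. From $\vn'=-p\ve$ and $w+p=1$,
\[
H'=-w^2+wh+\nabla\Phi^\top\ve-\vn^\top\nabla^2\Phi\,\xi'.
\]
Using $wh\le(w^2+h^2)/2$ and $mw^2/2\ge H-G$, we get
\[
mH'+H\le MG+mG^2\bar d^2+2m\norm{\nabla^2\Phi}\qquad\text{on }[s_*,\infty).
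\]
The same integration bounds $H(s)$ by $CM\bar g(1+\bar g\bar d^2)$, and $mw^2\le2(H+G)$ completes \eqref{eq:filter}.

\step{3}{Strong gradient, small inertia}
In this step and the next, $\bar g\ge AM$. We take $A$ so large that $G\ge4$, and $\delta$ so small that $\varepsilon M\le1$. The goal is the locking estimate
\begin{equation}
\abs{\Phi(s_2)-\Phi(s_1)-(s_2-s_1)}\le C\delta(s_2-s_1)+C\mathcal R. \label{eq:lock}
\end{equation}
We have $\Phi'-1=mw'-\phi'-\psi'$. In view of \eqref{eq:slow}, \eqref{eq:filter} and $\abs h\le C\bar g\norm d$, it suffices to prove
\begin{equation}
\abs{\phi(s_2)-\phi(s_1)}\le C\varepsilon(s_2-s_1)+CM\bar g+C\int_{s_1}^{s_2}\abs h\dd s. \label{eq:slip}
\end{equation}

Since $\bar g\ge1$, \eqref{eq:filter} gives $\abs p\le C\bar g$. Fix a shape constant $c_1$ such that $m\bar g\le c_1$ implies $m\abs p\le1/2$, and suppose first that $m\bar g\le c_1$. The variable $Z=\phi+mp$ satisfies
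\[
Z'=1-\psi'-G\sin\phi-h.
\]
If $Z$ is within $1/2$ of $\pi/2$ modulo $2\pi$, then $\sin\phi\ge\cos1>1/2$, so $Z'\le\abs h$. Each upward crossing of such an interval therefore contributes at least one to $\int\abs h$. Likewise, $Z'\ge-\abs h$ within $1/2$ of $-\pi/2$ modulo $2\pi$, which limits the downward crossings. Thus $\abs{Z(s_2)-Z(s_1)}\le2\pi(2+\int\abs h)$, and \eqref{eq:slip} follows.

\step{4}{Strong gradient, large inertia}
Now let $m\bar g>c_1$. Define
\[
\lambda=\sqrt{G/m},\quad \eta=(mG)^{-1/2},\quad \bar\eta=(m\bar g)^{-1/2},\quad q=p/\lambda,\quad \sigma=\sin\phi-1/G,\quad D=\lambda^{-1}\frac{\mathrm d}{\mathrm ds}.
\]
Then $\eta\asymp\bar\eta\le C$, and
\begin{equation}
\varepsilon/\lambda=\varepsilon m\eta\le C\delta\bar\eta,\qquad 1/G=\eta/\lambda\le CA^{-1/2}\bar\eta. \label{eq:small}
\end{equation}
Equations \eqref{eq:pendulum} and \eqref{eq:slow} yield
\[
Dq=-\sigma-\gamma q-h/G,\qquad \gamma=\eta+\frac{G'}{2G\lambda}\in[\eta/2,2\eta],\qquad \abs{D\sigma-q\cos\phi}\le2\varepsilon/\lambda.
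\]
The energy $\mathcal E=q^2/2+1-\cos\phi$ obeys
\[
D\mathcal E=-\gamma q^2+q(1-h)/G-(\psi'/\lambda)(\sigma+1/G).
\]

The quadratic dissipation is too weak to dominate the perturbations near the upright position, so we add a piecewise linear term. Fix a shape constant $P\ge1$ with $P\ge4\eta$, and let
\[
\Gamma=\tfrac12\big(\abs{Pq+\sigma}-\abs{Pq-\sigma}\big),\qquad V=\mathcal E+\beta\Gamma,\qquad \beta=c_2\bar\eta.
\]
The shape constant $c_2$ is chosen so that $\beta\le\min\{1/16,\eta/(32P)\}$. As $\abs\Gamma\le\abs\sigma\le2$, we have $\abs{V-\mathcal E}\le1/8$. The function $\Gamma$ is Lipschitz in $s$. It equals $Pq\sgn\sigma$ where $P\abs q\le\abs\sigma$, and $\sigma\sgn q$ where $P\abs q\ge\abs\sigma$. Hence, almost everywhere,
\[
D\Gamma\le-\abs\sigma/2+P\abs h/G\quad\text{if }P\abs q\le\abs\sigma,\qquad
D\Gamma\le\abs q\cos\phi+2\varepsilon/\lambda\quad\text{if }P\abs q>\abs\sigma.
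\]

Suppose that $V\ge1/2$ and $P\abs q>\abs\sigma$. We claim that
\begin{equation}
-\eta q^2/4+\beta\abs q\cos\phi\le-\beta\abs q/2. \label{eq:cone}
\end{equation}
If $\abs q\ge1/(4P)$, this follows from $\eta q^2/4\ge2\beta\abs q$. Otherwise $\abs\sigma<1/4$, so $\abs{\sin\phi}\le1/2$ and $\abs{\cos\phi}\ge\sqrt3/2$. A positive cosine would give $\mathcal E<1/4$, contrary to $V\ge1/2$. Thus $\cos\phi\le-1/2$, and \eqref{eq:cone} holds again.

Combining the two regions, almost everywhere on $\{V\ge1/2\}$ we have
\[
DV\le-\frac\eta4q^2-\frac{\beta}{4P}(\abs q+\abs\sigma)+\frac{\abs q}G+\frac\varepsilon\lambda\Big(\abs\sigma+\frac1G+2\beta\Big)+(\abs q+\beta P)\frac{\abs h}G.
\]
By \eqref{eq:small}, we can fix $A$ so large, and take $\delta$ so small, that $1/G$ and $\varepsilon/\lambda$ are at most $\beta/(8P)$. Multiplying by $\lambda/\bar\eta$ and using $\lambda/G=\eta$ then gives
\[
V'/\bar\eta\le-c(1+\abs q)\abs p+C\varepsilon+C(1+\abs q)\abs h.
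\]
On $\{V\ge1/2\}$ we have $\sqrt V\asymp1+\abs q$. Therefore $S=\bar\eta^{-1}\sqrt{\max\{V,1/2\}}$ satisfies, almost everywhere on $[s_1,s_2]$,
\[
S'\le-c\abs p\,\mathbf 1_{\{V>1/2\}}+C\varepsilon+C\abs h,\qquad\text{with}\quad 0\le S\le C\big(\sqrt{m\bar g}+m\abs p\big)\le CM\bar g.
\]
Finally, $\cos\phi\le0$ implies $V\ge7/8$. Integration thus bounds $\int\abs{\phi'}\mathbf 1_{\{\cos\phi\le0\}}\dd s$ by the right side of \eqref{eq:slip}. Since $\abs{\phi(s_2)-\phi(s_1)}$ is at most $2\pi$ plus twice this integral, \eqref{eq:slip} and \eqref{eq:lock} are proved.

\step{5}{Weak and intermediate gradient}
Let $\bar g\le AM$, so that $\bar g\bar d\le1/4$. We claim that, for small $\delta$,
\begin{equation}
\Phi(s_2)-\Phi(s_1)\ge c\,(\bar g/M)^2(s_2-s_1)-C\mathcal R. \label{eq:circle}
\end{equation}
The center $\xi+\vn$ of the nominal turning circle moves with velocity $w\ve+d$. Hence $W=\Phi(\xi+\vn)-mw^2/2$ satisfies the identity
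\[
W'=w^2+w\Big[\big(\nabla\Phi(\xi+\vn)-\nabla\Phi(\xi)\big)^\top\ve-h\Big]+\nabla\Phi(\xi+\vn)^\top d.
\]
The difference of gradients is at most $C\delta\bar g/M$ in norm, and $h^2\le C\bar g\norm d$. With \eqref{eq:filter}, this gives
\begin{equation}
W'\ge\tfrac12w^2-C\delta^2(\bar g/M)^2-C\bar g\norm d,\qquad \abs{W-\Phi(\xi)}\le CM\bar g. \label{eq:W}
\end{equation}

Next we show that every interval $I\subset[s_1,s_2]$ of length $2\pi$ satisfies
\begin{equation}
\int_I\abs w\dd s\ge c\,\bar g/M. \label{eq:excite}
\end{equation}
If $\int_I\abs w\ge1/10$, this holds because $\bar g/M\le A$. Otherwise take $\delta$ so small that $2\pi\varepsilon\le1/10$. Since $\phi'=1-w-\psi'$, the angle $\phi$ stays on $I$ within $1/5$ of an affine function of slope one. So $I$ contains an interval $J$ of length $\pi/2$ on which $\abs{\sin\phi}\ge1/\sqrt2-1/5>1/2$. As $\norm d\le1/4$, the function $mw'+w=G\sin\phi+h$ has constant sign and modulus at least $G/4$ on $J$. Let $j(s)$ be the distance from $s$ to the complement of $J$. Integration by parts gives
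\[
c\bar g\le\abs{\int_Jj\,(mw'+w)\dd s}=\abs{\int_J(j-mj')\,w\dd s}\le M\int_I\abs w\dd s,
\]
which is \eqref{eq:excite}.

By the Cauchy--Schwarz inequality, $\int_{s_1}^{s_2}w^2\ge c(\bar g/M)^2(s_2-s_1-2\pi)$. We integrate \eqref{eq:W}, absorb the term in $\delta^2$ by taking $\delta$ small, and use $(\bar g/M)^2\le AM\bar g$. This proves \eqref{eq:circle}.

\step{6}{Descent through the shells}
Let $\rho_*=\sqrt\omega R$ and $U_*=\rho_*g(\rho_*)$. Condition \eqref{eq:H} says exactly that $\rho_*$ is $c_0$-admissible. By \eqref{eq:admissible} and the first inequality in \eqref{eq:drift},
\begin{equation}
\mathcal R\le(\delta+CL_1/s_0)\,\rho g(\rho). \label{eq:R}
\end{equation}
Fix $\delta=c_0$ small enough, and enlarge $s_0$ if necessary. Then \eqref{eq:lock}, \eqref{eq:circle} and \eqref{eq:R} give, in every shell with $\rho\ge\rho_*$,
\begin{equation}
U(s_2)\le U(s_1)+\tfrac14\rho g(\rho)-v_*(s_2-s_1),\qquad v_*=c\min\{1,g(\rho_*)^2/M^2\}. \label{eq:descent}
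\end{equation}

Suppose that $s_1\ge s_0$ and $U(s_1)\ge U_*$, and define $\rho$ by $\rho g(\rho)=U(s_1)$. By \eqref{eq:descent}, $U$ stays at most $\frac54U(s_1)$ until it reaches $\frac12U(s_1)$, which takes a time at most $U(s_1)/v_*$. Repeating this, we reach $U\le U_*$ no later than $s_0+2U(s_0)/v_*$. Every later excursion above $U_*$ starts at the level $U_*$ and hence stays at most $\frac54U_*$. This means $\norm\xi\le C_0\rho_*$, that is, $\norm{x-x^*}\le C_0R$. By \eqref{eq:dilation}, a finite value of $s$ corresponds to a time $t_1<T$. The bound on this value is uniform for bounded initial data by \eqref{eq:drift}. \hfill Q.E.D.

\vspace*{.5em}\noindent{\bf Proof of Corollary~\ref{cor}.}
We verify \eqref{eq:H}. In case i, the quotient $\norm{\nabla^2F(x)}/\max\{R,\norm{x-x^*}\}^{2\kappa-1}$ is bounded on $\R^2$, so small $\ell$ suffices. In case ii, $\ell\norm{\nabla^2F}\le c_0b_1\norm{x-x^*}^{2\kappa-1}$ outside some ball. The Hessian is bounded on that ball, so large $R$ suffices. Case iii follows by substitution. \hfill Q.E.D.

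\vspace*{.5em}\noindent{\bf Proof of Theorem~\ref{thm:trap}.}
By \eqref{eq:normal} with $d=0$, a smooth curve $\xi$ with arclength $s$ and heading $\theta$ is a trajectory if
\begin{equation}
\Phi(\xi(s))=s-\theta(s)-m\theta'(s)+\text{const}. \label{eq:inverse}
\end{equation}
Indeed, it suffices to set $w=1-\theta'$. We start from $F_0(x)=-\norm x^{2\kappa}$, that is, $\Phi_0(\xi)=-B\norm\xi^{2\kappa}$ with $B=k\omega^{-\kappa}$. We draw a large circle carrying many small loops, and then correct $\Phi_0$ near it so that \eqref{eq:inverse} holds.

\step{1}{A circle with $N$ loops}
Fix a tuning. Let $N$ be a large integer and $(\rho,\zeta)\in[N/2,2N]\times[-2\pi,0]$. Put
\[
G_0=2\kappa B\rho^{2\kappa-1},\qquad \alpha=\sqrt{m/G_0},
\]
so that $\alpha\to0$ as $N\to\infty$. Fix a smooth function $\varphi$, supported in $[u_0-\frac12,u_0+\frac12]$, that equals $(u-u_0)^2/2$ near $u_0$. Fix also a smooth cutoff $\varpi$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. With $Y$ from \eqref{eq:elastica}, define
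\[
X(u)=u-2\tanh u+2i\varpi(\alpha u)\sech u+\frac{\alpha\zeta}{m}\varphi(u)\,iY_u(u),\qquad
\xi(u)=\Psi(X(u)),\qquad \Psi(X)=i\rho\exp\Big(-\frac{i\alpha X}{\rho}\Big),
\]
for $\abs u\le\bar u$, where $\alpha(\bar u-2\tanh\bar u)=\pi\rho/N$. Since $\alpha\bar u>1$, the curve $X$ is real near its ends. There $\xi$ runs clockwise along the circle $\norm\xi=\rho$, and its two ends are an angle $2\pi/N$ apart. Thus $N$ rotated copies form a smooth closed curve.

The symbols $O$ and $o$ in this proof refer to $N\to\infty$ and may depend on the tuning and on $\kappa$. They are uniform in $\rho$, $\zeta$ and $u$, and remain valid after any fixed number of differentiations in $u$. We have $X=Y+O(\alpha)$ and $X(\pm u_0)=Y(\pm u_0)$. By transversality, this is the only double point of $X$ for large $N$.

\step{2}{The defect}
Measure arclength from $u=0$. The correction that \eqref{eq:inverse} requires along the curve is
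\[
\Xi(u)=s-\theta-m\theta'-\Phi_0(\xi)-B\rho^{2\kappa}.
\]
Since $\Psi$ is conformal, $s_u=\alpha\abs{X_u}\exp(\alpha\im X/\rho)$ and $\theta=\arg X_u-\alpha\re X/\rho$. Hence $s=\alpha u+o(1)$ and $\theta=\vartheta+o(1)$. If $\mathcal K$ is the curvature of $X$, then, using $G_0\alpha=m/\alpha$,
\[
m\theta'=\frac m\alpha\mathcal K+O(1/\rho),\qquad \Phi_0(\xi)+B\rho^{2\kappa}=-\frac m\alpha\im X+O(1/\rho).
\]
The cutoff changes $Y$ by $O(\exp(-1/(2\alpha)))$. The first variation of curvature under a normal displacement gives
\[
\mathcal K=\vartheta_u+\frac{\alpha\zeta}m(\varphi_{uu}+\vartheta_u^2\varphi)+O(\alpha^2),\qquad
\im X=\im Y+\frac{\alpha\zeta}m\varphi\cos\vartheta+O(\alpha^2).
\]
The terms of order $m/\alpha$ cancel because $\vartheta_u=\im Y$. What remains is
\begin{equation}
\Xi(u)=\alpha u-\vartheta(u)-\zeta Q(u)+o(1),\qquad Q=\varphi_{uu}+(\vartheta_u^2-\cos\vartheta)\varphi. \label{eq:defect}
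\end{equation}
In particular, for large $N$ the $\mathcal C^2$ norm of $\Xi$ is at most an absolute constant.

\step{3}{Making the defect single-valued}
We have $Q(u_0)=1$ and $Q(-u_0)=0$. With $\vartheta_0=\vartheta(u_0)-\vartheta(-u_0)\in(0,2\pi)$, equation \eqref{eq:defect} gives
\[
\Xi(u_0)-\Xi(-u_0)=-\vartheta_0-\zeta+o(1),\qquad \Xi(\bar u)-\Xi(-\bar u)=2\pi\rho/N-2\pi+o(1).
\]
The first difference is positive at $\zeta=-2\pi$ and negative at $\zeta=0$. The second is negative at $\rho=N/2$ and positive at $\rho=2N$. By the Poincar\'e--Miranda theorem, both vanish for some $(\rho,\zeta)$, which we now fix.

Near the ends of each copy, $\theta'=-1/\rho$ and $\Phi_0$ is constant. So $s-\theta$, and with it $\Xi$, is a smooth periodic function along the closed curve. Moreover, $\Xi$ takes equal values on the two branches at each double point.

\step{4}{Extension to the plane}
Continue $X$ periodically by real translations of length $2\pi\rho/(N\alpha)$. Since $X$ is uniformly close to $Y$ with its derivatives, the resulting curve has a periodic cover by coordinate charts of diameter at most one, in each of which it is one coordinate axis or both. The overlaps, and the $\mathcal C^2$ bounds of the charts, of their inverses and of a subordinate partition of unity along the curve, can be bounded by absolute constants.

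In a chart with one axis, extend $\Xi$ as a constant in the other coordinate. In a chart with both axes, use $\Xi(v_1,0)+\Xi(0,v_2)-\Xi(0,0)$. Patching gives a smooth periodic extension $\hat\Xi$, supported in $\abs{\im X}\le4$, whose $\mathcal C^2$ norm is at most an absolute constant. By periodicity, $\Pi=\hat\Xi\circ\Psi^{-1}$ is well defined. It is supported in the annulus $\abs{\norm\xi-\rho}\le5\alpha$, and, with an absolute $C$,
\[
\abs\Pi\le C,\qquad \norm{\nabla\Pi}\le C/\alpha=o(G_0),\qquad \norm{\nabla^2\Pi}\le C/\alpha^2=CG_0/m.
\]

The field $\Phi=\Phi_0+\Pi$ satisfies \eqref{eq:inverse}, so the closed curve is a trajectory. Its values and gradient norms differ from those of $\Phi_0$ by factors $1+o(1)$. On the annulus, $\norm{\nabla^2\Phi_0}=O(G_0/\rho)$, and so $m\norm{\nabla^2\Phi}\le C_*\norm{\nabla\Phi}$ for large $N$, with $C_*$ absolute. In the original variables this reads
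\[
\norm{\nabla^2F}\le\frac{C_*}{\mu\sqrt\omega}\norm{\nabla F}.
\]

For statement i, make this modification in a sequence of disjoint annuli tending to infinity. Outside them the ratio of the Hessian to the gradient is $(2\kappa-1)/\norm x$. For statement ii, list the tunings so that each occurs infinitely often. Give each entry its own annulus, so far out that $\Lambda\ge C_*/(\mu\sqrt\omega)$ on it. \hfill Q.E.D.

\vspace*{.5em}\noindent{\bf Proof of Theorem~\ref{thm:arrival}.}
Let $r_0=\norm{\xi(0)}\to\infty$. Implicit constants may now depend on all the fixed data.

\step{1}{Transport by the drift}
Put $\hat\xi=\sqrt\omega(\hat x-x^*)$. Gronwall's inequality, applied forward and backward in time, shows that $\lVert\hat\xi(s)\rVert$ is comparable to $r_0$ for all $s$. The two conditions on $f$ then give, as in \eqref{eq:drift},
\[
\lVert\hat\xi(s)-\hat\xi(\infty)\rVert=O\big(r_0/(1+s)\big),\qquad \lVert\xi(s)-\hat\xi(s)\rVert=O(1+s).
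\]
Take $s_*=r_0^{3/4}$ and $s_0=2s_*$. The vehicle is outside the target ball on $[0,s_0]$, and $\xi(s_0)=\hat\xi(\infty)+o(r_0)$. By Assumption~\ref{ass:field}, $k\Delta$ is comparable to $r_0^{2\kappa}$, and
\begin{equation}
U(s_0)=(1+o(1))k\Delta,\qquad s_0=o(k\Delta). \label{eq:transport}
\end{equation}
By \eqref{eq:drift}, $\norm d=O(r_0^{-1/2})$ on $[s_*,\infty)$. The quantities $G(s_*)$ and $w(s_*)$ are polynomially bounded in $r_0$. Hence, for large $r_0$, these times satisfy \eqref{eq:s0}, and $s_0$ is large enough for \eqref{eq:descent}.

\step{2}{Locked climb}
Fix a small $\delta\le c_0$. Since $\chi(F)=0$, there is a $\delta$-admissible radius $\rho_\delta\ge\rho_*$ with $g(\rho_\delta)\ge AM$. Put $U_\delta=\rho_\delta g(\rho_\delta)$, and take $\rho_\delta$ so large that $U<U_\delta/2$ on the target ball.

Starting at $s_0$, follow the successive halvings of $U$ from Step~6 of the proof of Theorem~\ref{thm:global}. By \eqref{eq:lock} and \eqref{eq:R}, a halving from a level $U_1\ge U_\delta$ lasts $(1+O(\delta)+o(1))U_1/2$, uniformly in $U_1$. Summing, the halvings up to the first one that ends below $U_\delta$ last $(1+O(\delta)+o(1))U(s_0)$ in total. The vehicle is outside the target ball throughout them. After a further time of at most $2U_\delta/v_*$, which is independent of $r_0$, it is inside permanently.

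As $\delta$ is arbitrary, \eqref{eq:transport} gives $s(t_a)=(1+o(1))k\Delta$ for both meanings of $t_a$. Substitution in \eqref{eq:dilation} yields \eqref{eq:arrival}. \hfill Q.E.D.

\section{Discussion on Global PT Source Seeking}\label{sec:discussion}

\textit{6.1. The sense of sharpness:} Within Assumption~\ref{ass:field}, a bounded ratio $\norm{\nabla^2F}/\norm{\nabla F}$ at infinity guarantees global convergence to any given accuracy once $\ell$ is small. If the ratio is allowed to grow, however slowly, a single field can defeat all rational tunings. Similarly, $\chi(F)=0$ guarantees a global terminal bound for every tuning, and no condition $\chi(F)\le\chi_0$ with $\chi_0>0$ does. For $\mu\omega\ge1$ we have $\ell\le2\mu\sqrt\omega$, so the threshold on $\ell\chi(F)$ in Corollary~\ref{cor}.ii is correct up to a constant factor. These statements concern classes of fields. We do not claim that every field with $\chi(F)=\infty$ has traps, or that our traps are stable.

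\textit{6.2. Accuracy:} For $\kappa=1$, Corollary~\ref{cor}.iii only asks for a bounded Hessian. It covers all negative definite quadratic fields, and the nonconcave field of \cite[Section~7.1]{TK}, under any drift $E\nabla F$. For $\mu\omega\le1$ the terminal radius is $O(\omega^{-1/2})$. This order is optimal, because in a radial field without drift the circle of radius $\omega^{-1/2}$ about the source is a trajectory, with $z=y$. The filter also need not be faster than the turning. With $\mu=\omega^{-3/4}$, for example, $\mu\omega\to\infty$ while the radius tends to zero.

\textit{6.3. The cost of the deadline:} For $\kappa=1$ and $f\equiv0$, the averaged model $\dot{\bar x}=\frac k2K(t)\nabla F(\bar x)$ of \cite{TK} reaches a fixed ball while $K=O(\log^2\norm{x_0})$, and it arrives sooner when $k$ is larger. Under the hypotheses of Theorem~\ref{thm:arrival}, the actual vehicle needs $K$ of order $\norm{x_0}^4$, and from distant points it arrives later when $k$ is larger. The two statements are compatible, since averaging lets $\omega\to\infty$ before $\norm{x_0}\to\infty$. To leading order, the drift acts unopposed over the whole horizon, and the vehicle recovers just before $T$. For $F=-\norm x^2/2$ and $f=ax$ with $a>0$, we get $\Delta=\exp(2aT)\norm{x_0}^2/2$, so repulsion multiplies $K(t_a)$ asymptotically by $\exp(4aT)$.

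\textit{6.4. Clipping:} The implementation in \cite{TK} replaces $K$ by $\min\{K,\nu_0^{-2}\}$ with $\nu_0\in(0,1)$. For $f\equiv0$, this leaves \eqref{eq:normal} unchanged and places the deadline at $s=\omega T(2/\nu_0-1)$. In the setting of Theorem~\ref{thm:arrival}, the largest $\nu_0$ for which the vehicle enters the target ball by time $T$ is therefore $(2+o(1))\,\omega T/(k\Delta)$.

\textit{6.5. Superlinear repulsion:} For $\kappa\ge2$ and $f=-\nabla F$, Assumption~\ref{ass:drift} fails and no tuning is global. On $[0,T/2]$, the deficit $J=F(x^*)-F(x)$ satisfies $\dot J\ge\norm{\nabla F}(\norm{\nabla F}-4\sqrt\omega)$. For large $J$ this exceeds a positive multiple of $J^{2-1/\kappa}$, so distant solutions escape before $T/2$. Under \eqref{eq:H}, every solution whose position stays bounded does settle in the ball of Theorem~\ref{thm:global}, as is seen by cutting off $f$ outside a bounded set.

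\section{Conclusion}

For the fields of Assumption~\ref{ass:field} and drifts of linear growth, a fixed tuning of the PT Seeker meets its deadline from every initial condition, provided the Hessian is dominated by the gradient on the length scale $\ell$. Without such a condition, the inertia of the washout filter can keep the vehicle on closed paths arbitrarily far from the source. Two questions remain open: the exact threshold on $\chi(F)$ when $\mu\omega$ is small, and whether remote traps can attract an open set of initial conditions.

\end{document}
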